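# A SHARP THRESHOLD FOR COMPUTABLE MULTIPLIERS IN CONSTRAINED NONSMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential optimality condition ε-ANOC of Helou, Santos, and Simões lets the multipliers diverge, so that no constraint qualification is needed. We show that, in high dimension, efficient algorithms cannot avoid this growth even under an almost perfect constraint qualification. We consider a 1-Lipschitz objective and one 1-Lipschitz constraint on $\mathbb R^n$, a feasible starting point, an objective gap of at most one, and randomized algorithms with a local oracle. The ε-ANOC test with tolerance $\tau\le 1/8$ can always be passed with a multiplier of at most $1/\tau$, at a cost independent of $n$. Lowering this bound to $1/\tau-4$ requires a number of calls exponential in $n$, even if every subgradient of the constraint has norm in $[1-\eta,1]$, for any fixed $\eta>0$. For fixed $\tau$ and small $\eta$, we determine the cost of every multiplier bound between $4$ and $1/\tau-4$: it is $\exp(n\,e^{-\Theta(1/\sqrt\eta)})$, up to a factor of order $n$ and lower-order terms. It therefore changes from polynomial to superpolynomial when $\eta$ is of order $1/\log^2 n$.

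**Key words.** nonsmooth nonconvex optimization, sequential optimality condition, constraint qualification, exact penalization, oracle complexity

**AMS subject classifications.** 90C26, 90C30, 90C46, 90C60

## 1. Introduction.

This paper is concerned with the problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)\le 0,$$

where $f,c:\mathbb R^n\to\mathbb R$ are Lipschitz continuous. Several inequalities can be merged into one by taking their maximum.

Helou, Santos, and Simões [9] proved that every local minimizer of (P) satisfies the *ε-approximate nonsmooth optimality condition* (ε-ANOC). This condition involves gradients sampled within a radius $\epsilon$ and a multiplier $\mu$, and it asks that $\epsilon\mu\to0$. Their algorithm PACNO works with an infeasibility target $\xi$, and its multipliers may be of order $1/\xi$. Such growth is expected for degenerate constraints.

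For regular constraints, two statements in [9] suggest that one can do better. Under the Mangasarian–Fromovitz constraint qualification (MFCQ), the ε-ANOC implies the KKT conditions [9, Corollary 2.12]. Under calmness, minimizers of (P) are local minimizers of the penalty function for a fixed $\xi>0$ [9, Remark 4.7(c)]. We ask whether a constraint qualification allows an efficient algorithm to pass the ε-ANOC test with smaller multipliers.

We examine the question under a very favorable hypothesis. Both functions are 1-Lipschitz, the origin is feasible, $f(0)-\inf f\le1$, and

$$1-\eta\le\|v\|\le1\qquad\text{for all }x\in\mathbb R^n\text{ and all }v\in\partial c(x).\tag{1.1}$$

For $\eta<1$, the MFCQ holds everywhere, and every KKT multiplier is at most $1/(1-\eta)$. The $\ell_1$ penalty is exact for every parameter above this value. For $\eta=1$, condition (1.1) imposes no constraint qualification.

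Let $Q$ be the number of calls to a local oracle that a randomized algorithm needs to pass the test with tolerance $\tau\le1/8$ and multiplier at most $K$. If $K\ge1/\tau$, a penalty argument combined with the method of [6, 16] gives $Q=O(\tau^{-7})$, for all $n$ and $\eta$. Our main results, Theorems 3.4 and 4.3, state that for $4\le K\le 1/\tau-4$,

$$\tfrac16\exp\!\big(n\,e^{-C_1/\sqrt\eta}\big)-3\log_2\tfrac1\tau\ \le\ Q\ \le\ C\tau^{-4}+\frac{Cn}{\tau}\exp\!\big(n\,e^{-C_2/\sqrt\eta}\big).\tag{1.2}$$

Here $C,C_1,C_2$ are positive absolute constants. The lower bound holds for all $\eta\in(0,1]$, and the upper bound holds for $\eta$ below an absolute constant. So, for fixed $\eta>0$ and $\tau$ and large $n$, the constraint qualification improves the efficiently attainable multiplier by at most an additive $4$. It becomes useful only when $\eta$ is of order $1/\log^2n$.

The closest positive results need different hypotheses. For weakly convex data, uniform regularity conditions give approximate KKT points at polynomial cost [2, 10]. For Lipschitz data, Grimmer and Jia [8] obtain bounded multipliers when the *Goldstein* subdifferential of the constraint stays away from zero. Our lower bound shows that their assumption cannot be replaced by its pointwise version (Remark 3.5).

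The closest negative results are those of Kornowski and Shamir [13] and of Kornowski, Padmanabhan, and Shamir [12]. They hide a descent channel in an unconstrained problem, and they prove exponential lower bounds for functions whose slope is a small fraction of the Lipschitz constant. They do not consider multipliers. Ding and Yuan [7] prove lower bounds for constrained Goldstein stationarity, but for deterministic algorithms and with a known constraint. In our examples the objective is convex and known, and the algorithm may be randomized.

From [13] we take the use of concentration to hide descent directions, and from [4, 14] the scheme in which each query uncovers one more link of a chain. Turning a gradient slowly across many scales goes back to the spirals studied by John [11]. The sampling rule in our upper bound is the best-of-$M$ selection of evolution strategies [1]. To our knowledge, the multiplier threshold and both estimates in (1.2) are new.

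Section 2 defines the test and derives the geometric content of (1.1). Section 3 proves the lower bound, and section 4 gives the matching algorithm. Section 5 concludes the paper.

We use the following notation:

- $\|\cdot\|$ is the Euclidean norm, and $\mathcal B(x,r)$ is the closed ball with center $x$ and radius $r$.
- $s_+:=\max\{s,0\}$.
- $\partial f$ is the Clarke subdifferential, whose calculus [5, section 2.3] is used freely.
- $\partial_\epsilon f(x):=\operatorname{conv}\partial f(\mathcal B(x,\epsilon))$ is the Goldstein subdifferential.

## 2. The stopping test and the class of problems.

We first write the ε-ANOC as a test with a single tolerance.

**Definition 2.1** ($\tau$-certificate). *A pair $(x,\mu)\in\mathbb R^n\times[0,\infty)$ is a $\tau$-certificate for* (P) *if there is $\epsilon>0$ such that*

$$c(x)\le\tau,\qquad \epsilon(1+\mu)\le\tau,\qquad \operatorname{dist}\big(0,\partial_\epsilon f(x)+\mu\,\partial_\epsilon c(x)\big)\le\tau,$$

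*and $\mu=0$ unless $c(y)\ge0$ for some $y\in\mathcal B(x,\epsilon)$.*

In [9], the sets $\partial_\epsilon f(x)$ are replaced by closed convex hulls of gradients. These are contained in $\partial_\epsilon f(x)$ and contain $\partial_{\epsilon/2}f(x)$ [9, (2.1)]. Hence a feasible $x^*$ satisfies the ε-ANOC exactly when there are $\tau_k$-certificates $(x^k,\mu^k)$ with $x^k\to x^*$ and $\tau_k\to0$.

A *local oracle* returns the germs of $f$ and $c$ at the query point. Algorithms are measurable, may be randomized, may query anywhere, and may return a point they have not queried. Our upper bounds use only function values and gradients at points of differentiability.

**Definition 2.2** (complexity). *For $\eta\in(0,1]$, let $\mathcal P(n,\eta)$ be the class of problems* (P) *on $\mathbb R^n$ such that $f$ and $c$ are 1-Lipschitz, $c(0)\le0$, $f(0)-\inf f\le1$, and* (1.1) *holds. Let $Q(n,\eta,\tau,K)$ be the least $N$ for which some algorithm with at most $N$ oracle calls returns, on each problem of $\mathcal P(n,\eta)$ and with probability at least $1/2$, a $\tau$-certificate with $\mu\le K$.*

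The next lemma shows that (1.1) makes $c$ almost affine on every ball.

**Lemma 2.3.** *Let $c$ satisfy* (1.1) *with $\eta\in(0,1)$.*

(a) *For all $x$ and $s>0$, there is a unit vector $u$ with $c(x-su)\le c(x)-(1-\eta)s$.*

(b) *For every closed ball $B$ of radius $r$, there is a unit vector $w_B$ such that*
$$|c(y)-c(y')-\langle w_B,y-y'\rangle|\le6\sqrt\eta\,r\qquad(y,y'\in B).$$

(c) *If $B'\subset B$ has radius $r/2$, then $\|w_B-w_{B'}\|\le9\sqrt\eta$.*

*Proof.* (a) Let $0<\lambda<1-\eta$, and minimize $c+\lambda\|\cdot-x\|$ over $\mathcal B(x,s)$. At an interior minimizer, $\partial c$ would contain a vector of norm at most $\lambda$. So the minimizer has the form $x-su$ with $\|u\|=1$, and $c(x-su)\le c(x)-\lambda s$. Let $\lambda\uparrow1-\eta$ and use compactness.

(b) Let $x$ be the center of $B$, and apply (a) with $s=r/\sqrt\eta$. For $\|p\|\le r$, we have $\|p+su\|\le s+\langle u,p\rangle+r^2/(2s)$. Therefore,

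$$c(x+p)\le c(x-su)+\|p+su\|\le c(x)+\langle u,p\rangle+\tfrac32\sqrt\eta\,r .$$

The same argument for $-c$ gives a unit vector $u'$ with $c(x+p)\ge c(x)+\langle u',p\rangle-\frac32\sqrt\eta\,r$. Comparing the two bounds yields $\|u-u'\|\le3\sqrt\eta$. Thus $c(x+p)-c(x)-\langle u,p\rangle$ lies in $[-\frac92\sqrt\eta\,r,\frac32\sqrt\eta\,r]$, and we take $w_B=u$.

(c) Apply (b) for both balls to the endpoints of a diameter of $B'$ parallel to $w_B-w_{B'}$. □

Part (a) implies the global error bound $\operatorname{dist}(x,\{c\le0\})\le c(x)_+/(1-\eta)$. In particular, for $\eta<1$, every problem in $\mathcal P(n,\eta)$ is calm at its local minimizers.

## 3. A lower bound for the multipliers.

We construct a random function that satisfies (1.1), yet takes almost zero values at all points an efficient algorithm visits. It is built from oscillating functions at many scales, glued together by a fixed function of three variables.

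Throughout this section, fix $\eta\in(0,1]$ and set

$$m=\Big\lceil \frac{84}{\sqrt\eta}\Big\rceil,\qquad \alpha=\frac{\pi}{2m},\qquad \omega=100\alpha^2,\qquad R=10^m,\qquad \Lambda=4R .$$

Note that $\omega\le\eta/28$.

The gluing function turns its gradient through a right angle in $m$ steps. Each step turns by $\alpha$ but changes the norm only by $O(\alpha^2)$. This is the source of the square root in (1.2).

**Lemma 3.1.** *There is $H\in C^\infty(\mathbb R^3)$, with partial derivatives $H_1,H_2,H_3$, such that*

(a) *$H(q)=q_2$ if $\|q\|\le1$, and $H(q)=q_1$ if $\|q\|\ge R$;*

(b) *$\big|\sqrt{H_1^2+H_2^2}-1\big|\le\omega$ and $|H_3|\le\omega$ everywhere.*

*In particular, $|H(q)|\le2\|q\|$ and $|H(q)-q_1|\le3R$ for all $q$.*

*Proof.* Let $e_j=(\cos j\alpha,\sin j\alpha,0)$ and $e_j^\perp=(-\sin j\alpha,\cos j\alpha,0)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$, vanishes on $[2,\infty)$, and satisfies $|\chi'|\le2$. For $0\le j<m$, put

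$$p_j(q)=\sqrt{\langle e_j^\perp,q\rangle^2+\alpha^2\|q\|^2},\qquad s_j=2\cdot5^{m-1-j},\qquad \chi_j=\chi(p_j/s_j),$$

and define

$$H(q)=q_1+\sum_{j=0}^{m-1}\chi_j(q)\,\langle e_{j+1}-e_j,q\rangle .$$

If $\|q\|\le1$, then $p_j<2\le s_j$ for all $j$, and the sum telescopes to give $H(q)=q_2$. If $\|q\|\ge R$, then $p_j\ge\alpha R\ge2s_0$ for all $j$, and $H(q)=q_1$. This proves (a), and it shows that $H$ is smooth at the origin.

We have $|p_j-p_{j+1}|\le\alpha\|q\|\le p_{j+1}$. Hence $p_{j+1}\le2s_{j+1}$ implies $p_j\le4s_{j+1}<s_j$. Given $q\ne0$, let $j$ be the largest index with $p_j(q)\le2s_j$. If there is none, then $H=q_1$ near $q$, and (b) holds there. Otherwise, near $q$,

$$H=\langle e_j,\cdot\rangle+\chi_j\psi,\qquad \psi=\langle e_{j+1}-e_j,\cdot\rangle .$$

Since $e_{j+1}-e_j=\sin\alpha\,e_j^\perp-(1-\cos\alpha)e_j$, we get $|\psi(q)|\le\frac32\alpha p_j(q)\le3\alpha s_j$. Consequently,

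$$\nabla H(q)=e_j+\chi_j(q)(e_{j+1}-e_j)+\zeta\,\nabla p_j(q),\qquad|\zeta|\le6\alpha .$$

The components of $\nabla p_j=(\langle e_j^\perp,q\rangle e_j^\perp+\alpha^2q)/p_j$ along $e_j$ and along the third axis are at most $\alpha$ in absolute value. Its component along $e_j^\perp$ is at most $2$ in absolute value. It follows that

$$|\langle\nabla H,e_j\rangle-1|\le7\alpha^2,\qquad|\langle\nabla H,e_j^\perp\rangle|\le13\alpha,\qquad|H_3|\le6\alpha^2 .$$

Thus $1-7\alpha^2\le\sqrt{H_1^2+H_2^2}\le1+92\alpha^2$, which gives (b). The last assertion follows from (a), because $H$ is 2-Lipschitz and $H(0)=0$. □

We now define the random function. Fix integers $d,T\ge1$, let $U$ be the open unit ball of $\mathbb R^d$, and put

$$\delta_k=\Lambda^{1-k},\qquad \ell_k=\omega\Lambda^{-k},\qquad\text{so that}\qquad R\ell_k=\frac{\ell_{k-1}}4=\frac{\omega\delta_k}4 .$$

Let $\varphi_0$ be uniform on $\{-1,1\}^d$, and let $\varphi_1,\dots,\varphi_T$ be uniform on $[0,2\pi]^d$, all independent. For $z\in U$ and $1\le k\le T$, define

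$$G_0(z)=\frac{\langle\varphi_0,z\rangle}{\sqrt d},\qquad G_k(z)=\frac{\sqrt2\,\delta_k}{d}\sum_{i=1}^d\sin\Big(\frac{\sqrt d\,z_i}{\delta_k}+\varphi_{k,i}\Big).$$

Then $\|\nabla G_k\|\le\sqrt2$, and $\nabla G_k$ is $(\sqrt2/\delta_k)$-Lipschitz. Therefore the function

$$E_k(z)=\max\Big\{\big|\|\nabla G_k(z)\|^2-1\big|,\ |\langle\nabla G_k(z),\nabla G_{k-1}(z)\rangle|,\ |\langle\nabla G_k(z),z\rangle|\Big\}$$

is $(4/\delta_k)$-Lipschitz on $U$. The following $\sqrt2$-Lipschitz functions detect the points at which a level is unsuitable:

$$b_k=\max\Big\{|G_{k-1}|-\frac{\ell_k}4,\ \frac{\delta_k}4(E_k-\omega)\Big\},\qquad r_k=\max\{0,b_1,\dots,b_k\}.$$

We glue the levels together by setting

$$q^k=\frac{(G_{k-1},G_k,r_k)}{\ell_k},\qquad u_k=\ell_kH(q^k)-G_{k-1},\qquad g=G_0+\sum_{k=1}^Tu_k .$$

Finally, we pass from $U$ to all of $\mathbb R^d$ through

$$\lambda(y)=\sqrt{1+\|y\|^2},\qquad z(y)=\frac y{\lambda(y)},\qquad h(y)=\frac{\lambda(y)\,g(z(y))}{1+14\omega}.\tag{3.1}$$

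The first property of $h$ is deterministic.

**Lemma 3.2.** *For every choice of $\varphi_0,\dots,\varphi_T$, all Clarke subgradients of $h$ have norm in $[1-\eta,1]$.*

*Proof.* Let $S_k=\{z\in U:\|q^k(z)\|\le R\}$. This set is closed in $U$, and $u_k$ vanishes outside it.

Suppose $z\in S_{k+1}$. Then $|G_k|\le\ell_k/4$ and $b_k\le r_k\le r_{k+1}\le\ell_k/4$ at $z$. The bound on $b_k$ gives $|G_{k-1}(z)|\le\ell_k/2$, so $\|q^k(z)\|<1$. Hence $S_{k+1}\subset S_k$, and $u_k=G_k-G_{k-1}$ near every point of $S_{k+1}$.

We claim that every $z\in U$ and $v\in\partial g(z)$ satisfy

$$\big|\|v\|-1\big|\le8\omega,\qquad|g(z)-\langle v,z\rangle|\le6\omega .\tag{3.2}$$

If $z\notin S_1$, then $g=G_0$ near $z$, and both left-hand sides vanish. Otherwise, let $k$ be the largest index with $z\in S_k$. By telescoping, $g=\ell_kH(q^k)$ near $z$. So

$$v=H_1\nabla G_{k-1}(z)+H_2\nabla G_k(z)+H_3v',\qquad\|v'\|\le\sqrt2,$$

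with the derivatives of $H$ evaluated at $q^k(z)$.

From $b_k(z)\le R\ell_k=\omega\delta_k/4$ we obtain $E_k(z)\le2\omega$. If $k\ge2$, then $z\in S_{k-1}$, so also $E_{k-1}(z)\le2\omega$. If $k=1$, then $\|\nabla G_0\|=1$ and $|\langle\nabla G_0,z\rangle|=|G_0(z)|\le\omega/4$. In both cases, the Gram matrix of $\nabla G_{k-1}(z)$ and $\nabla G_k(z)$ is within $4\omega$ of the identity in operator norm. Moreover, both vectors have inner product with $z$ at most $2\omega$ in absolute value.

Lemma 3.1(b) now gives $|\|v\|-1|\le6\omega+\sqrt2\omega\le8\omega$ and $|\langle v,z\rangle|\le5\omega$. Also $|g(z)|\le2R\ell_k\le\omega/2$. This proves (3.2).

At $z=z(y)$, the gradient of $\lambda$ is $z$, and the Jacobian of $z(\cdot)$ is $(I-zz^T)/\lambda(y)$. Thus every element of $(1+14\omega)\partial h(y)$ has the form

$$v+\big(g(z)-\langle v,z\rangle\big)z,\qquad v\in\partial g(z).$$

By (3.2), its norm is within $14\omega$ of $1$. The lemma follows, since $(1-14\omega)/(1+14\omega)\ge1-28\omega\ge1-\eta$. □

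The second property says that an algorithm uncovers at most two levels per query, starting from the finest. Put $\theta=\omega^2\Lambda^{-4}/64$, and note that

$$\theta\ge e^{-10m}\ge e^{-850/\sqrt\eta}.$$

**Lemma 3.3.** *Let $M,L\ge1$ be integers and $T=2M+L$. Suppose an algorithm produces $y^1,\dots,y^M$, each determined by an independent random seed and by the germs of $h$ at the preceding points. Then, with probability at least $1-8MTe^{-\theta d}$,*

$$|h(y^i)|\le2^{-L}\lambda(y^i)\qquad\text{for all }i\le M .$$

*Proof.* Call $z\in U$ *$k$-quiet* if $b_j(z)<0$ for all $j\le k$. We first describe $g$ near such a point.

Near a $k$-quiet point, $r_1=\dots=r_k=0$. For $j<k$, we also have $|G_{j-1}|<\ell_j/4$ and $|G_j|<\ell_{j+1}/4$, so $u_j=G_j-G_{j-1}$. Hence $g$ agrees near this point with the function

$$g^{[k]}=G_{k-1}+\sum_{j=k}^T\Big[\ell_jH\Big(\frac{(G_{j-1},G_j,\tilde r_j)}{\ell_j}\Big)-G_{j-1}\Big],$$

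where $\tilde r_k=0$ and $\tilde r_j=\max\{0,b_{k+1},\dots,b_j\}$ for $j>k$. The function $g^{[k]}$ depends only on $\varphi_{k-1},\dots,\varphi_T$. Furthermore, at a $k$-quiet point,

$$|g(z)|\le\frac{\ell_k}4+3R\sum_{j\ge k}\ell_j\le2\ell_{k-1}\le2^{1-k}.\tag{3.3}$$

Next, fix $z\in U$. We use Hoeffding's inequality: independent centered variables with $|X_i|\le a_i$ satisfy $\Pr(|\sum X_i|\ge s)\le2\exp(-s^2/(2\sum a_i^2))$. The event $b_j(z)\ge0$ is contained in the union of the following four events.

- The event $|G_{j-1}(z)|\ge\ell_j/4$. Here $\sum a_i^2\le2\delta_{j-1}^2/d$, and $\ell_j/\delta_{j-1}=\omega\Lambda^{-2}$.
- The event $|\|\nabla G_j(z)\|^2-1|\ge\omega$. This quantity is the absolute value of an average of $d$ independent cosines with uniform phases, so $\sum a_i^2=1/d$.
- The two events $|\langle\nabla G_j(z),v\rangle|\ge\omega$, for $v=z$ and for $v=\nabla G_{j-1}(z)$. Conditionally on $\varphi_{j-1}$, we have $\sum a_i^2\le4/d$.

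Each has probability at most $2e^{-\theta d}$. So a fixed $z$ fails to be $k$-quiet with probability at most $8Te^{-\theta d}$, and this event depends only on $\varphi_0,\dots,\varphi_k$.

Now fix the seed and put $k_i=T+2-2i$. Consider an auxiliary run $\hat y^1,\dots,\hat y^M$, in which the $i$th query is answered by (3.1) with $g^{[k_i]}$ in place of $g$. On transcripts that cannot occur in a true run, let the algorithm act in any fixed way.

The point $\hat y^i$ depends only on those $\varphi_j$ with $j\ge k_{i-1}-1=k_i+1$. It is therefore independent of $\varphi_0,\dots,\varphi_{k_i}$. By the union bound, with probability at least $1-8MTe^{-\theta d}$, every $z(\hat y^i)$ is $k_i$-quiet. On this event the auxiliary answers are the true germs, so induction gives $y^i=\hat y^i$ for all $i$. Since $k_i\ge L+2$, inequality (3.3) completes the proof. □

We can now prove the lower bound.

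**Theorem 3.4.** *Let $n\ge2$, $\eta\in(0,1]$, $\tau\in(0,1/8]$, and $K\le1/\tau-4$. With $C_1=852$,*

$$Q(n,\eta,\tau,K)\ \ge\ \tfrac16\exp\!\big(n\,e^{-C_1/\sqrt\eta}\big)-3\log_2\tfrac1\tau .$$

*The bound remains valid if the objective is convex and is known to the algorithm.*

*Proof.* Suppose an algorithm with $N$ calls succeeds with probability at least $1/2$ on every problem in the class. Take

$$d=n-1,\qquad M=N+2,\qquad L=\lceil\log_2(4/\tau^2)\rceil,\qquad T=2M+L,$$

and let $h$ be given by (3.1). Write $x=(t,y)\in\mathbb R\times\mathbb R^d$, let $a=\tau/(2-4\tau)$, and define

$$f(t,y)=\tfrac12\max\{t-2,\ 2-t+\|y\|\},\qquad c(t,y)=at+\sqrt{1-a^2}\,\big(h(y)-h(0)\big).\tag{3.4}$$

The function $f$ is convex, nonnegative, and 1-Lipschitz, with $f(0)=1$. Also $c(0)=0$, and Lemma 3.2 gives (1.1). So (3.4) always belongs to $\mathcal P(n,\eta)$.

The oracle for (3.4) can be simulated with the oracle for $h$, after one initial query at $0$. Apply Lemma 3.3 to the $M$ points given by this initial query, the $N$ queries of the algorithm, and its output $(t,y)$. Except with probability $8MTe^{-\theta d}$,

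$$|h(y)-h(0)|\le\frac{\tau^2}4(2+\|y\|).\tag{3.5}$$

Assume that (3.5) holds and that $((t,y),\mu)$ is a $\tau$-certificate with radius $\epsilon$. From $c(t,y)\le\tau$ and $a\ge\tau/2$ we get

$$t\le\frac\tau a+\frac\tau2(2+\|y\|)\le2-3\tau+\frac{\|y\|}2 .$$

Since $\epsilon\le\tau$, every $(t',y')\in\mathcal B((t,y),\epsilon)$ satisfies $t'-\|y'\|/2<2$. At such points only the second term in the maximum defining $f$ is active. Hence every vector in $\partial_\epsilon f(t,y)$ has first component $-1/2$, while every vector in $\partial_\epsilon c(t,y)$ has first component $a$. The residual condition forces $\mu a\ge1/2-\tau$, that is,

$$\mu\ge\frac{(1-2\tau)^2}{\tau}>\frac1\tau-4\ge K .$$

So the algorithm fails whenever (3.5) holds, and we must have $8MTe^{-\theta d}\ge1/2$. Using $2M\le T$ and $d\ge n/2$, we obtain $T\ge\frac13e^{\theta n/4}$. On the other hand, $T\le2N+7+2\log_2(1/\tau)$. The claim follows, because $\log_2(1/\tau)\ge3$ and $\theta/4\ge e^{-852/\sqrt\eta}$. □

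*Remark* 3.5. The construction has some further consequences.

(a) The growth of the multiplier is caused by the feasibility tolerance alone. Take $a=\tau$ in (3.4). Then (3.5) and $c(t,y)\le\tau$ give $t-\|y\|/2\le1+\tau/2$. The same argument shows that any radius $\epsilon\le1/2$ and any residual of at most $1/4$ require $\mu\ge1/(4\tau)$. No relation between $\epsilon$ and $\mu$ is used, so the weak ε-ANOC of [9] is no easier in this respect. Feasible outputs are covered for every $\tau$. Hence the Goldstein constraint qualification of [8] cannot be replaced by (1.1).

(b) Consider the problem in (a), with $\tau\le1/16$, and the penalty function $\Psi_{\xi,\rho}$ of PACNO [9, (2.3)]. Suppose $x$ satisfies (3.5) and $c(x)\le\tau$, and $\operatorname{dist}(0,\partial_\epsilon\Psi_{\xi,\rho}(x))\le1/8$ with $\epsilon\le1/2$. Suppose also that $f<\rho$ and $c\le\xi/2$ on $\mathcal B(x,\epsilon)$. The proofs of [9, Lemmas 2.3 and 2.4] then give a residual of at most $1/4$ with $\mu\le2(1+\rho/\xi)$. By (a), $\xi\le16\rho\tau$. Thus, within the budget of Theorem 3.4 and under these conditions, $\xi/\rho$ must decrease in proportion to the required infeasibility, although the problem is calm.

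(c) The hard problems depend on $\tau$ and on the budget $N$. There is therefore no conflict with the asymptotic statement [9, Corollary 2.12].

## 4. A matching algorithm.

Our algorithm combines descent on the penalty function

$$P=f+\rho\,c_+$$

with a restoration step. For the descent we use the following result, which builds on [16].

**Lemma 4.1** ([6, Algorithm 1 and Corollary 2.5]). *Let $P$ be $L$-Lipschitz, $x\in\mathbb R^n$, $\epsilon>0$, and $0<\nu\le L$. The randomized procedure MinNorm returns a convex combination $v$ of gradients of $P$ at points of $\mathcal B(x,\epsilon)$ such that*

$$\|v\|\le\nu\qquad\text{or}\qquad P(x-\epsilon v/\|v\|)\le P(x)-\epsilon\|v\|/4 .$$

*With probability at least $1-\gamma$, it takes at most $\lceil64L^2/\nu^2\rceil\lceil2\log(1/\gamma)\rceil$ iterations, each using one value and one gradient. In particular, its expected cost is $O(L^2/\nu^2)$.*

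The sampled points have absolutely continuous distributions, so $f$ and $c$ are almost surely differentiable at them. There, $\nabla P=\nabla f+\rho\nabla c$ if $c>0$, and $\nabla P=\nabla f$ otherwise. Let $\mu$ be $\rho$ times the total weight of the infeasible samples. Then

$$v\in\partial_\epsilon f(x)+\mu\,\partial_\epsilon c(x),\qquad0\le\mu\le\rho,\tag{4.1}$$

and $\mu=0$ unless $\mathcal B(x,\epsilon)$ contains an infeasible point.

The restoration step is the main ingredient. By Lemma 2.3, the direction $w_B$ changes little over $\Theta(1/\sqrt\eta)$ dyadic scales. This is enough for it to be detected from function values.

**Lemma 4.2.** *There are absolute constants $\eta_0,C_2>0$ with the following property. Let $c$ satisfy* (1.1) *with $0<\eta\le\eta_0$. Given $x$ and $r>0$, a randomized procedure finds $x'$ such that*

$$\|x'-x\|=r,\qquad c(x')\le c(x)-r/2,$$

*using $O\big(n\exp(n\,e^{-C_2/\sqrt\eta})\big)$ values of $c$ in expectation.*

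*Proof.* We use the following Gaussian estimates [3, 15]. Let $Z,Z_1,\dots,Z_M$ be independent standard Gaussian vectors in $\mathbb R^n$, with $M\ge2$. For every 1-Lipschitz function $\Phi$ and every $s\ge0$,

$$\Pr\big(\Phi(Z)-\mathbb E\Phi(Z)\ge s\big)\le e^{-s^2/2},\qquad\mathbb E\max_i|\Phi(Z_i)-\mathbb E\Phi(Z)|\le2\sqrt{\log M}.\tag{4.2}$$

Moreover, the expected maximum $\gamma_M$ of $M$ independent standard normal variables satisfies $\gamma_M\ge\kappa\sqrt{\log M}$, for an absolute constant $\kappa\in(0,1]$.

Put $\beta=\kappa/120$, and fix an absolute constant $D\ge2$ with $e^{3-(D-1)^2/2}\le\beta$. Let $J=\lfloor\beta/(30\sqrt\eta)\rfloor$, and choose $\eta_0$ so that $2^J\ge D^2$ whenever $\eta\le\eta_0$.

After translating and rescaling both the variable and the values of $c$, we may assume $x=0$ and $r=1$. Let $B=\mathcal B(0,1)$, $w=w_B$, and $F=c-\langle w,\cdot\rangle$.

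We first show that $F$ is close to a function with a small Lipschitz constant. Given $y,y'\in B$, consider the balls $B_j=\mathcal B(y,2^{1-j})$ for $0\le j\le J$. Since $B\subset B_0$, Lemma 2.3(c) gives $\|w-w_{B_j}\|\le9(j+1)\sqrt\eta$. Take the largest $j\le J$ with $y'\in B_j$. The radius of $B_j$ is then at most $2(\|y-y'\|+2^{-J})$. By Lemma 2.3(b),

$$|F(y)-F(y')|\le(9J+21)\sqrt\eta\,\big(\|y-y'\|+2^{-J}\big)\le\beta\big(\|y-y'\|+2^{-J}\big).$$

Define the $\beta$-Lipschitz function $\tilde F(y)=\min_{y'\in B}\{F(y')+\beta\|y-y'\|\}$. On $B$ we have $F-\beta2^{-J}\le\tilde F\le F$. Since $F-\tilde F$ is 3-Lipschitz,

$$|F(y)-\tilde F(y)|\le\beta2^{-J}+3(\|y\|-1)_+\qquad(y\in\mathbb R^n).\tag{4.3}$$

Now set

$$\sigma=\frac1{D\sqrt n},\qquad M=\lceil3\exp(2^{-J}n)\rceil .$$

Then $1\le\log M\le3n$ and $2^{-J}\le\sigma\sqrt{\log M}$. As $\mathbb E\|Z\|\le\sqrt n$, the first bound in (4.2) yields

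$$\mathbb E\max_i(\sigma\|Z_i\|-1)_+\le\sigma M\int_{(D-1)\sqrt n}^\infty e^{-s^2/2}\,ds\le\sigma\beta .$$

Combining this with (4.3) and the second bound in (4.2), we obtain

$$\mathbb E\max_i\big|F(\sigma Z_i)-\mathbb E\tilde F(\sigma Z)\big|\le6\beta\sigma\sqrt{\log M}.\tag{4.4}$$

Let $Z^*$ be a sample $Z_i$ at which $c(\sigma Z_i)$ is largest. For each $i$,

$$\sigma\langle w,Z^*\rangle\ge\sigma\langle w,Z_i\rangle+F(\sigma Z_i)-F(\sigma Z^*).$$

Choose the index $i$ that maximizes $\langle w,Z_i\rangle$, take expectations, and use (4.4). This gives

$$\langle w,\mathbb EZ^*\rangle\ge\gamma_M-12\beta\sqrt{\log M}\ge0.9\,\gamma_M .$$

For every unit vector $u$ we also have $\langle u,Z^*\rangle\le\max_i\langle u,Z_i\rangle$. Hence $\|\mathbb EZ^*\|\le\gamma_M$, and $\mathbb EZ^*$ is nearly parallel to $w$.

It remains to estimate this mean. Jensen's inequality gives

$$\mathbb E\|Z^*\|^2\le4\log\big(M\,\mathbb Ee^{\|Z\|^2/4}\big)=4\log M+2n\log2\le14n .$$

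Let $\bar Z$ be the average of $\lceil2800n/\kappa^2\rceil$ independent copies of $Z^*$. By Chebyshev's inequality, with probability at least $1/2$,

$$\|\bar Z-\mathbb EZ^*\|\le\kappa/10\le\gamma_M/10 .$$

On this event, $\langle w,\bar Z\rangle\ge0.8\gamma_M$ and $\|\bar Z\|\le1.1\gamma_M$. For $x'=-\bar Z/\|\bar Z\|$, Lemma 2.3(b) then gives

$$c(x')-c(0)\le-\tfrac8{11}+6\sqrt\eta\le-\tfrac12 .$$

The procedure evaluates $c(x')$ and repeats until this decrease is observed. Its expected cost is $O(nM)$. Since $J\ge\beta/(60\sqrt\eta)$, we may take $C_2=\beta(\log2)/60$. □

**Algorithm 4.1.** Penalty descent with restoration.

- **Step 0.** Given $\tau\in(0,1/8]$ and $\rho\ge1$, set $x=0$, $\epsilon=\tau/(1+\rho)$, and $P=f+\rho c_+$.
- **Step 1.** Run MinNorm on $P$ at $x$, with radius $\epsilon$ and $\nu=\tau$. Obtain $v$ and $\mu$ as in (4.1). If $\|v\|>\tau$, replace $x$ by $x-\epsilon v/\|v\|$ and repeat Step 1.
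- **Step 2.** If $c(x)\le\tau$, return $(x,\mu)$.
- **Step 3.** Apply Lemma 4.2 with $r=c(x)$, replace $x$ by $x'$, and go to Step 1.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following hold for all $n$ and all $\tau\in(0,1/8]$.*

(a) *If $\eta\in(0,1]$ and $K\ge1/\tau$, then $Q(n,\eta,\tau,K)\le C\tau^{-7}$.*

(b) *If $\eta\in(0,\eta_0]$ and $K\ge4$, then*
$$Q(n,\eta,\tau,K)\le C\tau^{-4}+\frac{Cn}\tau\exp\!\big(n\,e^{-C_2/\sqrt\eta}\big).$$

*Proof.* By (4.1) and the choice of $\epsilon$, any output of Algorithm 4.1 is a $\tau$-certificate with $\mu\le\rho$. The function $P$ is $(1+\rho)$-Lipschitz, and $P(0)-\inf P\le1$. Each move in Step 1 lowers $P$ by at least $\epsilon\tau/4$. As long as Step 3 does not increase $P$, there are at most $4(1+\rho)/\tau^2$ such moves.

For (a), take $\rho=1/\tau$. The inequality $P(x)\le P(0)=f(0)$ gives $\rho\,c(x)_+\le1$. So Step 3 is never reached, and the expected cost is $O((1+\rho)^3\tau^{-4})=O(\tau^{-7})$.

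For (b), take $\rho=4$. Step 3 raises $f$ by at most $c(x)$ and lowers $c_+$ by at least $c(x)/2$. It therefore lowers $P$ by at least $c(x)>\tau$, and it is executed at most $1/\tau$ times. MinNorm is called $O(\tau^{-2})$ times, at an expected cost of $O(\tau^{-2})$ each. Lemma 4.2 bounds the cost of Step 3.

In both cases, stop the algorithm at twice the bound on its expected cost. By Markov's inequality, it succeeds with probability at least $1/2$. □

Theorems 3.4 and 4.3 together give (1.2). They also locate the point at which the constraint qualification becomes useful.

**Corollary 4.4.** *Fix $\tau\in(0,1/8]$ and $K\in[4,1/\tau-4]$, and let $n\to\infty$.*

(a) *If $0<\eta\le C_2^2/\log^2n$, then $Q(n,\eta,\tau,K)=O(n)$.*

(b) *If $4C_1^2/\log^2n\le\eta\le1$, then $Q(n,\eta,\tau,K)\ge\frac16e^{\sqrt n}-3\log_2(1/\tau)$.*

*Proof.* In (a), $n\,e^{-C_2/\sqrt\eta}\le1$, and $\eta\le\eta_0$ for large $n$. In (b), $n\,e^{-C_1/\sqrt\eta}\ge\sqrt n$. □

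## 5. Conclusion.

The ε-ANOC admits large multipliers in order to cover degenerate constraints. We have shown that, for Lipschitz problems in high dimension, efficient algorithms need these multipliers in the worst case even when the constraint is almost perfectly regular. At tolerance $\tau$ and for any fixed $\eta>0$, the bound $1/\tau$ is attainable at a dimension-free cost, whereas $1/\tau-4$ is exponentially expensive. For fixed $\tau$ and small $\eta$, the lower and upper bounds in (1.2) have the same dependence on $\eta$, up to the values of $C_1$ and $C_2$.

We have not tried to optimize these constants, and the lower bound is informative only in very high dimension. The optimal powers of $\tau$ in Theorem 4.3, and the cost for $1/\tau-4<K<1/\tau$, are not determined here.
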